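# Remembering in Order to Forget: The Memory Cost of Exact State Abstraction with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with skills hopes to ignore the parts of its state that do not affect where a skill ends. Dynamics-preserving abstractions make this precise and give abstract models with no error. We ask what a skill must be like for such an abstraction to exist under Gaussian noise. A Markov option never creates one: it merges only the states that its first primitive step already merges. A finite randomized memory in the termination rule removes this obstruction without changing the policy. For smooth stable dynamics on $\mathbb R^d$, $2d+2$ bits suffice to forget the initial state exactly. If an option lasts at least two steps, any abstraction with error $\epsilon$ can be made exact by prolonging a fraction $\epsilon+\delta$ of its executions. For such options with invertible linear dynamics, an exact finite abstraction at the price of $\delta$ extra expected steps takes $(d+o(1))\log_2\log(1/\delta)$ bits, and no fewer.

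## 1 Introduction

Hierarchical reinforcement learning rests on the idea that coarser actions permit coarser states. A skill that brings a robot to a doorway ends in much the same way from many starting poses, so a planner need not tell those poses apart. Konidaris et al. (2018) use this idea to build symbols for classical planning. Rodriguez-Sanchez and Konidaris (2024) extend it to continuous abstract states. They call a map $\phi$ *dynamics-preserving* if the law of each option's final state depends on the initial state $s$ only through $\phi(s)$. From such a map they build an abstract Markov decision process (MDP) that simulates the ground MDP exactly, and their experiments support the hypothesis that skills give rise to these abstractions.

That theory takes the options as given. It does not say which options admit a nontrivial dynamics-preserving abstraction. Stabilizing feedback makes the influence of the initial state small, but the definition requires it to vanish. In a finite MDP an option can achieve this by waiting for one particular state. In a noisy continuous MDP that state never arrives.

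We therefore ask: **how much must a skill remember while it runs, so that its outcome forgets where it began?** Classical regeneration methods for Markov chains achieve exact forgetting by storing the previous state, a real vector. It is not evident that any finite number of bits can do the same.

We study closed-loop dynamics with additive Gaussian noise and change only the termination rule. We show that (1) Markov options create no abstraction, and a rule needs at least as many memory states as its abstract model has linearly independent outcomes; (2) for smooth dynamics this bound is attained up to a factor depending only on the dimension; (3) finite memory makes any approximate abstraction exact, while altering essentially as few executions as unlimited memory would; and (4) the number of bits needed for an exact finite abstraction can be determined to first order.

## 2 Background and Notation

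**Closed-loop Dynamics** Fix an option's policy and a compact initiation set $I\subset\mathbb R^d$. While the option runs,
$$S_{t+1}=f(S_t)+\xi_{t+1},$$
where the $\xi_t$ are independent standard Gaussian vectors with density $p$. Any fixed nonsingular covariance reduces to this case by a change of coordinates. Throughout, $f$ is Borel and *stable*: $|f(s)|_*\le\rho|s|_*+b$ for some norm $|\cdot|_*$ and constants $\rho\in(0,1)$ and $b$. We write $P$ for the one-step kernel.

**Markov Options** A Markov option (Sutton et al., 1999) stops at each time $t\ge t_0$ with probability $\beta(S_t)$. We assume that $\beta$ is Borel and not almost everywhere zero. The usual convention is $t_0=1$. We also allow $t_0=2$, which changes only the executions that would have ended after one step. The duration is $\tau$, and the *outcome law* $T(\cdot\mid s)$ is the law of $S_\tau$ given $S_0=s$.

**Dynamics-preserving Abstractions** A Borel map $\phi$ on $I$ is dynamics-preserving if $\phi(s)=\phi(s')$ implies that $s$ and $s'$ have the same outcome law. Its level sets are *cells*, and it is *finite* if it has finitely many. On each cell the option has the strong subgoal property of Konidaris et al. (2018). The original definition also requires $\phi$ to determine whether the option is available, which is arranged by recording the indicator of $I$.

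**Conventions** For a signed measure $\nu$, $\|\nu\|_1$ is the total mass of $|\nu|$, and $d_{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$. A probability law is *regular* if it has a bounded density and bounded support. We put $\Lambda_R=[-R,R]^d$. Positive constants $c,C$ may depend on $d,f,I,\beta$ and may change from line to line. Proofs not given in the text are in the Appendix.

## 3 Forgetting Requires Memory

### 3.1 Finite-memory Termination Rules

**Definition 3.1 (Termination rule).** A rule with $m$ states consists of Borel maps
$$q:I\to\Delta([m]),\qquad \alpha:[m]\times\mathbb R^d\to\Delta([m]\cup\{\text{stop}\}).$$
It draws $M_0\sim q(S_0)$, then $M_t\sim\alpha(M_{t-1},S_t)$, and ends the option when $M_t=\text{stop}$. It must stop almost surely from every $s\in I$. It uses $\log_2m$ bits.

The rule sees the current state exactly and is charged only for what it carries between steps. The case $m=1$ is the usual Markov option.

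### 3.2 Limits on Abstraction

**Theorem 3.2 (Markov options create no abstraction).** *For a Markov option and any finite signed measure $\nu$ on $I$, we have $\nu T=0$ if and only if $\nu P^{t_0}=0$. In particular, for $t_0=1$,*
$$T(\cdot\mid s)=T(\cdot\mid s')\iff f(s)=f(s').$$
*If $f$ is injective, then every dynamics-preserving abstraction is injective, for either value of $t_0$.*

For example, a stabilizing linear controller with an invertible closed-loop matrix allows no two states to be merged, whatever $\beta$ is and however long the option runs.

The next result bounds what a given amount of memory can achieve. Call a cell *thick* if its image under $f$ is not Lebesgue-null. When $f$ is a diffeomorphism, these are the cells of positive volume.

**Theorem 3.3 (Rank bound).** *If $\phi$ is dynamics-preserving for a rule with $m$ states, then the outcome laws of its thick cells span a space of dimension at most $m$.*

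Clocks, timeouts and other deterministic forms of memory do not help.

**Proposition 3.4.** *Let $f$ be a diffeomorphism. Suppose a rule initializes and updates its memory deterministically, and randomizes only the decision to stop. Even if it has countably many states, every cell of every dynamics-preserving abstraction is null.*

## 4 Building the Termination Rule

### 4.1 A Filter that Discretizes the Intermediate State

If the trajectory passed through a fixed point at time 1, its future would be independent of $S_0$. This event has probability zero, but a finite rule can reproduce its effect on the law of $S_2$.

Take $d=1$ and $f(s)=\rho s$. Given $S_0=s$, the density of $(S_1,S_2)$ at $(u,y)$ is $H(u)=p(u-\rho s)\,p(y-\rho u)$. Integration by parts gives
$$\int_0^h\Big[1-(h-u)\big(\rho s+\rho y-(1+\rho^2)u\big)\Big]H(u)\,du=hH(0)=h\,p(\rho s)\,p(y).$$
The right side factorizes in $s$ and $y$. For small $h$ and bounded $s,y$, the bracket is close to 1, so a multiple of it is an acceptance probability. The bracket is also a short sum of products of functions of $s$, $u$ and $y$. This allows a coin with that acceptance probability to be tossed in three stages with little memory.

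A *two-step test* reads $S_0,S_1,S_2$ as in Definition 3.1 and then accepts or rejects.

**Lemma 4.1 (Quadrature filter).** *Let $f\in C^d$, $R\ge1$ and $0<\eta\le1$. There are nodes $u_1,\dots,u_n$, weights $\lambda_i>0$, and a two-step test with at most $4^{d+1}$ states such that*
$$\Pr_s(\text{accept},\,S_2\in dy)=\mathbf 1[f(s),y\in\Lambda_R]\sum_{i=1}^n\lambda_i\,p(u_i-f(s))\,p(y-f(u_i))\,dy.\tag{1}$$
*Any path with $f(S_0),S_1,S_2\in\Lambda_R$ is accepted with probability at least $1-2\eta$. There are two variants.*

*(a) If the lower bound on acceptance is dropped, one can take $n=1$.*

*(b) If $f$ is affine and $\eta=e^{-R^2}$, one can instead take both $n$ and the number of states to be at most $CR^{2d}$.*

### 4.2 Prescribing the Abstract Model

Repeating the one-node filter until it accepts erases the initial state.

**Theorem 4.2 (Exact forgetting).** *Let $f\in C^d$ and let $\mu$ be regular. There is a rule with at most $2d+2$ bits whose outcome law is exactly $\mu$ from every $s\in\mathbb R^d$. Its expected duration is at most $C_\mu(1+|s|)$.*

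We say that this rule *delivers* $\mu$.

**Corollary 4.3.** *Let $f\in C^d$. Any kernel $\sum_{i=1}^r\omega_i(s)\mu_i$, with regular $\mu_i$ and a Borel probability vector $\omega(s)$, is the outcome law of a rule with at most $4^{d+1}r$ states.*

*In particular, partition $I$ into $N$ thick Borel cells and prescribe linearly independent regular outcome laws for them. The least number $m$ of states realizing this model satisfies $N\le m\le4^{d+1}N$.*

*Proof.* Draw $i\sim\omega(S_0)$ and deliver $\mu_i$. The lower bound is Theorem 3.3. ∎

### 4.3 Making an Approximate Abstraction Exact

The rules above can be very slow, and they discard the skill's original termination condition. We now keep the skill and use delivery only as a correction.

**Definition 4.4 (Prolongation).** A termination rule with duration $\tau'$ is a *prolongation* of a Markov option if the two can be coupled on the same trajectory so that $\tau'\ge\tau$.

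**Theorem 4.5 (Repair).** *Let $f\in C^d$ and $t_0=2$. Let $\phi$ be any Borel abstraction, finite or not. Suppose some kernel $\tilde T$ satisfies*
$$d_{TV}\big(T(\cdot\mid s),\tilde T(\cdot\mid\phi(s))\big)\le\epsilon\qquad\text{for all }s\in I.$$
*For every $\delta>0$ there is a finite-memory prolongation, of bounded expected duration, for which $\phi$ is exactly dynamics-preserving and $\Pr_s(\tau'\ne\tau)\le\epsilon+\delta$ for all $s\in I$.*

The term $\epsilon$ is optimal even with unlimited memory. If some stopping time makes $\phi$ exact and has $\Pr_s(\tau'\neq\tau)\le\epsilon'$ on $I$, then its outcome law satisfies the hypothesis with $\epsilon'$ in place of $\epsilon$. Thus the model error of an abstraction is the infimal worst-case fraction of executions that must be altered to make it exact.

## 5 The Memory Cost of a Finite Model

### 5.1 Matching Bounds

We now let the abstraction be any finite one and require the skill to change very little.

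**Definition 5.1.** Fix a Markov option, and consider rules that admit a finite dynamics-preserving abstraction.

- $m_{\rm out}(\delta)$ is the least number of states of such a rule whose outcome law is within $\delta$ of $T(\cdot\mid s)$ in total variation for every $s\in I$.
- $m_{\rm time}(\delta)$ is the least number of states of such a prolongation with $\mathbb E_s[\tau'-\tau]\le\delta$ for every $s\in I$.

Durations are integers, so $\Pr_s(\tau'\ne\tau)\le\mathbb E_s[\tau'-\tau]$. Hence $m_{\rm out}\le m_{\rm time}$.

**Theorem 5.2 (Memory cost).** *Let $f\in C^d$ and $L=\log(1/\delta)$.*

*(a) If $t_0=2$, then $m_{\rm time}(\delta)$ is finite for every $\delta>0$.*

*(b) If $t_0=2$, $f$ is affine and invertible, and $I$ has nonempty interior, then for small $\delta$,*
$$c\,(L/\log^2L)^d\le m_{\rm out}(\delta)\le m_{\rm time}(\delta)\le CL^d.$$

*(c) If $t_0=1$ and $f(I)$ has nonempty interior, then for small $\delta$,*
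$$c\,(L/\log^2L)^d\le m_{\rm out}(\delta)\le CL^d.$$

*In (b) and (c) the optimal number of bits is therefore*
$$d\log_2\log(1/\delta)+O\big(\log\log\log(1/\delta)\big).$$

The leading term depends only on the dimension. In particular, no choice of Markov termination condition reduces it.

### 5.2 Planning with the Repaired Options

**Corollary 5.3.** *Consider finitely many options as in Theorem 5.2(a), rewards bounded in absolute value by $R_{Max}$, and a discount $\gamma<1$. Episodes end when no option is available. For every $\delta>0$ the options have finite-memory prolongations with a common finite dynamics-preserving abstraction, and the discounted return of every policy over options changes by at most $2\delta R_{Max}/(1-\gamma)^2$.*

*Proof.* Prolong each option by at most $\delta$ in expectation. Let $\phi$ list the resulting finite abstractions and the initiation indicators. Couple the original and new processes until an execution is prolonged. The $j$th execution is the first such with probability at most $\delta$, and the returns then differ by at most $2\gamma^jR_{Max}/(1-\gamma)$. Sum over $j$. ∎

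The construction of Rodriguez-Sanchez and Konidaris (2024) now gives a finite abstract MDP that simulates the repaired options with no error at any horizon.

## 6 Related Works

**Skills and State Abstraction** Konidaris et al. (2018) and Rodriguez-Sanchez and Konidaris (2024) derive abstractions from given options, and the latter bound the value lost to an approximate abstraction. Abel et al. (2020) study which pairs of abstractions and options preserve value. Harutyunyan et al. (2019) learn Markov termination conditions that concentrate an option's outcome. Huang et al. (2026) show, for finite models, that composing options preserves an option-level bisimulation and so permits abstractions at least as coarse. Bisimulation constrains the law of the next *abstract* state, so our negative results do not apply to it.

**Stopping Rules and Regeneration** Rost (1971) characterizes the laws obtainable by stopping a Markov process. Greven (1987) studies when two initial laws can be stopped at a common law, and Lovász and Winkler (1998) study the least expected time a finite chain needs to forget its start. Their rules may depend on the initial law.

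Closest to Section 4 is the splitting method of Nummelin (1978) and Athreya and Ney (1978), in the retrospective form of Mykland et al. (1995). It detects regeneration by tossing a coin whose bias depends on two consecutive states. Kendall and Montana (2002) use a two-step decomposition to find a latent discrete chain inside a chain with a transition density. Exact forgetting with real-valued memory is thus classical. To our knowledge, its realization with finitely many bits and the bounds on that number are new.

**Tools** Section 3 builds on the analyticity argument behind completeness of the Gaussian family (Lehmann and Scheffé, 1950). The filter uses Peano's remainder formula for quadrature (Davis and Rabinowitz, 1984) and Gaussian integration by parts, as in Stein's identity. Converting signed weights into probabilities by adding a constant goes back, for automata, to Turakainen (1969). The lower bound in Section 5 uses a standard propagation-of-smallness argument with the inequality of Brudnyi and Ganzburg (1973).

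## 7 Conclusion

Under Gaussian noise, running a Markov skill for longer does not create an exact state abstraction. A small randomized memory in its termination rule does, and we have determined to first order how many bits a finite abstraction requires.

The constructions assume that $f$ is known and that probabilities are computed exactly within a step. Three questions remain open: whether the $2d+2$ bits of Theorem 4.2 can be replaced by a constant, whether Theorem 5.2(b) extends to nonlinear dynamics, and how to close the factor $\log^{2d}L$ between our bounds on the number of states.

## A Appendix

### A.1 Tail Bounds

Let $\mathcal F_t$ contain the states and coin tosses up to time $t$. The following is a standard drift argument.

**Lemma A.1.** *There is a compact set $J$, depending only on $f$, with the following property. Let $\sigma$ be a stopping time such that, for every even $t$, $\Pr(\sigma\le t+2\mid\mathcal F_t)\ge\kappa>0$ on $\{\sigma>t,\,S_t\in J\}$. Then $\Pr_s(\sigma>t)\le C_\kappa(1+|s|)e^{-c_\kappa t}$ for all $s\in\mathbb R^d$.*

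*Moreover, a Markov option satisfies, uniformly in $s\in I$,*
$$\mathbb E_s\tau\le C,\qquad\sum_{t\ge1}\Pr_s(\tau\ge t,\ |S_t|>R)\le Ce^{-cR^2}.\tag{2}$$

*Proof.* Stability gives $\mathbb E[|S_{t+2}|_*\mid\mathcal F_t]\le\rho|S_t|_*+b'$ for some $b'>0$. Put $J=\{|s|_*\le2b'/(1-\rho)\}$ and $V(s)=1+\theta|s|_*$, where $\theta=\kappa/(2b')$.

For even $t$, on $\{\sigma>t\}$, the conditional mean of $V(S_{t+2})\mathbf 1[\sigma>t+2]$ is at most $1-\kappa/2+\theta\rho|S_t|_*$ if $S_t\in J$. Otherwise it is at most $1+\theta\frac{1+\rho}2|S_t|_*$. In both cases it is at most $V(S_t)$ times a fixed constant below 1. Iterating proves the first claim.

This applies to $\tau$ with $\kappa=\inf_JP^2\beta$. The infimum is positive because $P^2\beta(s)$ is a positive continuous function of $f(s)$, and $f(J)$ is bounded.

Finally, $|S_t|_*\le C+\sum_{i<t}\rho^i|\xi_{t-i}|_*$ for $s\in I$. Jensen's inequality gives $\sup_t\mathbb E_se^{c|S_t|^2}\le C$. Applying Cauchy–Schwarz to each term yields (2). ∎

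In particular, $S_1$, $S_2$ and $S_\tau$ have Gaussian tails uniformly on $I$.

### A.2 Proofs for Section 3

**Proof of Theorem 3.2.** Let $w$ be the density of
$$\sum_{t\ge t_0}\int\nu(ds)\Pr_s(\tau\ge t,\ S_t\in\cdot).$$
The event $\{\tau\ge t\}$ is decided before $\xi_t$ is drawn. Hence $w$ is the convolution of $p$ with a signed measure of norm at most $\|\nu\|_1\sup_I\mathbb E_s\tau$. It therefore extends to an entire function satisfying
$$|w(\zeta)|\le C\|\nu\|_1\,e^{|\operatorname{Im}\zeta|^2/2}.\tag{3}$$
Splitting according to whether the option stops gives
$$\nu T=\beta w,\qquad w=\nu P^{t_0}+\big((1-\beta)w\big)P.\tag{4}$$

If $\nu T=0$, then $w$ vanishes on a set of positive measure. By analyticity $w\equiv0$, so $\nu P^{t_0}=0$. The converse holds because $T$ factors through $P^{t_0}$.

The remaining claims follow from $\nu P=p*f_\#\nu$. Convolution with $p$ is injective on finite signed measures, and so is $f_\#$ when $f$ is Borel and injective. ∎

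Equations (3) and (4) also show that each $T(\cdot\mid s)$ has a bounded density.

**Proof of Theorem 3.3.** Let $K_j(u,B)$ be the probability of an outcome in $B$, given $M_0=j$ and $S_1=u$. The functions
$$\Theta_j(a,B)=\int p(u-a)K_j(u,B)\,du$$
are real analytic in $a$. The outcome law from $s$ is $\sum_jq_j(s)\Theta_j(f(s),\cdot)$.

Suppose thick cells have linearly independent laws $\mu_1,\dots,\mu_{m+1}$. Choose sets $B_1,\dots,B_{m+1}$ such that the vectors $v_z=(\mu_z(B_i))_i$ form a basis of $\mathbb R^{m+1}$. Let $\Theta(a)$ be the $(m+1)\times m$ matrix with entries $\Theta_j(a,B_i)$, and let $r\le m$ be its largest rank over $a\in\mathbb R^d$.

For each $z$, the augmented matrix $[\Theta(a),v_z]$ has rank at most $r$ on the image of cell $z$, which is not null. Its minors of order $r+1$ therefore vanish identically. At a point where $\Theta(a)$ has rank $r$, all $m+1$ vectors $v_z$ then lie in its column space. This is a contradiction. ∎

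**Proof of Proposition 3.4.** With the same notation,
$$K_j(u,\cdot)=\beta_j(u)\delta_u+(1-\beta_j(u))\,\Theta_{l(j,u)}(f(u),\cdot),$$
where $\beta_j$ is the stopping probability and $l(j,u)$ is the next memory state.

Suppose a cell of positive measure has outcome law $\mu$, which necessarily has a density. Call $j$ *settled* if $\Theta_j(a,\cdot)=\mu$ for all $a$. By analyticity it suffices that this hold on a non-null set. By countability, some initial memory state used on the cell is settled.

If $j$ is settled, then $K_j(u,\cdot)=\mu$ for almost every $u$, because convolution with $p$ is injective on bounded functions. Since $\mu$ has no atoms, $\beta_j=0$ almost everywhere. Consequently every value taken by $l(j,\cdot)$ on a non-null set is also settled. Thus from a settled state the rule almost surely never stops, a contradiction. ∎

### A.3 Proof of Lemma 4.1

**Step 1: a quadrature identity.** Fix $k\ge1$. Let $(x_i,\lambda_i)$ be the $k$-point Gauss–Legendre rule on $[0,h]$. Its weights are positive, sum to $h$, and integrate polynomials of degree below $k$ exactly. Taylor's formula with integral remainder gives
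$$\sum_i\lambda_iH(x_i)=\int_0^h\big(H+\psi H^{(k)}\big),\qquad \psi(x)=\frac{\sum_i\lambda_i(x_i-x)_+^{k-1}-\int_0^h(v-x)_+^{k-1}dv}{(k-1)!},$$
where $x_+^0=\mathbf 1[x>0]$. Both terms in the numerator lie in $[0,h^k]$, so $|\psi|\le h^k/(k-1)!$.

Divide $[-R,R]$ into intervals of length $h$, repeat $\psi$ on each, and apply the identity in every coordinate. For the resulting $n=(2Rk/h)^d$ product nodes and weights,
$$\sum_{i=1}^n\lambda_iH(u_i)=\int_{\Lambda_R}\sum_{E\subseteq[d]}\Big(\prod_{e\in E}\psi(u_e)\Big)\,\partial_E^kH(u)\,du,\qquad\partial^k_E=\prod_{e\in E}\partial_{u_e}^k.\tag{5}$$
The same identity holds on each cube of side $h$ separately.

Take $H(u)=p(u-a)\,p(y-f(u))$. We use $k=1$ except when $f$ is affine, so all the derivatives exist. The gradient
$$\nabla_u\log H=a-u+Df(u)^\top(y-f(u))$$
is affine in $(a,y)$. Hence $\partial_E^kH/H$ is a polynomial in $(a,y)$ of degree at most $kd$, with coefficients continuous in $u$. The integrand in (5) is therefore $gH$, where
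$$g(a,u,y)=1+\sum_{|j|,|l|\le kd}(a/R)^j\,g_{jl}(u)\,(y/R)^l$$
and $j,l$ are multi-indices.

**Step 2: small coefficients.** We arrange that $\sum_{j,l}\sup_{\Lambda_R}|g_{jl}|<\eta$. For $k=1$ this holds once $h$ is small, since $|\psi|\le h$.

For (b), take $h=R/4$. Let $u\in\Lambda_R$, let the coordinates of $a,y\in\mathbb C^d$ have modulus at most $2R$, and let those of $\zeta\in\mathbb C^d$ have modulus at most $R$. Since $\log H$ is quadratic, $|H(u+\zeta)/H(u)|\le e^{CR^2}$. Cauchy's estimate in $\zeta$ gives
$$\Big|\prod_{e\in E}\psi(u_e)\cdot\frac{\partial_E^kH}{H}\Big|\le(k4^{-k})^{|E|}e^{CR^2}\le2^{-k}e^{CR^2}\qquad(E\neq\emptyset).$$
Cauchy's estimate in $(a,y)$ then gives $|g_{jl}|\le2^{d-k-|j|-|l|}e^{CR^2}$. These bounds sum to at most $8^d2^{-k}e^{CR^2}$. This is below $e^{-R^2}$ for some $k\le C'R^2$, and then $n=(8k)^d\le C''R^{2d}$.

**Step 3: the test.** Choose positive numbers $G_{jl}\ge\sup|g_{jl}|$ with sum $\eta$. Write $a=f(S_0)$, $u=S_1$, $y=S_2$. Reject if any of these lies outside $\Lambda_R$. Subject to that check, accept outright with probability $(1-\eta)/(1+\eta)$, tossing this coin at time 0. Otherwise proceed as follows.

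1. On reading $S_0$, draw $j$ with probability $\sum_lG_{jl}/\eta$, and draw a sign with mean $(a/R)^j$. Store both.
2. On reading $S_1$, draw $l$ with probability proportional to $G_{jl}$. Multiply the stored sign by a fresh sign with mean $g_{jl}(u)/G_{jl}$. Store $l$ and the product.
3. On reading $S_2$, multiply by a fresh sign with mean $(y/R)^l$. Accept if the result is $+1$.

Given the path, the final sign has mean $(g-1)/\eta$. The acceptance probability is therefore
$$\frac{1-\eta}{1+\eta}+\frac{2\eta}{1+\eta}\cdot\frac12\Big(1+\frac{g-1}\eta\Big)=\frac g{1+\eta}\ge1-2\eta.$$
Integrating over $u$ and using (5) gives (1), after dividing the weights by $1+\eta$.

There are $D=\binom{kd+d}d$ multi-indices. At each of the two stages the memory holds either an index with a sign, or one of two verdicts. Thus $4D+4$ states suffice. This is at most $4^{d+1}$ for $k=1$, and at most $CR^{2d}$ in (b).

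For (a), take $k=1$ and also reject unless $S_1$ lies in one fixed cube of side $h$. That cube has a single node. ∎

### A.4 Proof of Theorem 4.2

Choose $R$ so that $\Lambda_R$ contains $f(J)$ and the support of $\mu$. Run the test of Lemma 4.1(a). If it accepts with $S_2=y$, stop with probability $\theta\mu(y)/p(y-f(u_1))$, where $\theta>0$ is small enough that this never exceeds 1. Then
$$\Pr_s(\text{stop},\,S_2\in dy)=\kappa(s)\,\mu(dy),\qquad\kappa(s)=\theta\lambda_1\,p(u_1-f(s))\,\mathbf 1[f(s)\in\Lambda_R].$$

If the rule does not stop, it restarts with $S_2$ as its first observation, reusing the same memory states. Whichever round succeeds, the outcome has law $\mu$. Since $\inf_J\kappa>0$, Lemma A.1 gives termination and the bound on the expected duration. ∎

### A.5 Proof of Theorem 4.5

Let $\mu_0$ be uniform on $\Lambda_1$. Choose $R$ with $f(I)\subseteq\Lambda_R$, and run the filter during the option's first two steps. Let $\mathcal E$ be the event that the filter accepts and $S_\tau\in\Lambda_R$.

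Since $t_0=2$, the outcome is conditionally independent of the filter given $S_2$. Thus (1) and the tail bounds give, for $s\in I$,
$$A_s:=\Pr_s(\mathcal E,\,S_\tau\in\cdot)=\sum_{i=1}^n\omega_i(s)\mu_i,\qquad\Pr_s(\mathcal E^c)\le2\eta+Ce^{-cR^2}.\tag{6}$$
Here the $\mu_i$ are probability laws on $\Lambda_R$ that do not depend on $s$, and zero terms are discarded. Each $\mu_i$ is regular because $\omega_i(s)\mu_i\le T(\cdot\mid s)$. Choose $R$ and $\eta$ so that $\Pr_s(\mathcal E^c)\le\delta/2$.

**The target.** Round each density $\mu_i$ up to a simple function $\bar\mu_i$ on $\Lambda_R$ with $\|\bar\mu_i-\mu_i\|_1\le\delta/2$. Up to a null set, partition $\Lambda_R$ into finitely many sets $B$ of positive measure on which all the $\bar\mu_i$ are constant. If $U_B$ is the uniform law on $B$, we may write
$$\sum_i\omega_i(s)\bar\mu_i=\sum_Bx_B(s)U_B.$$
Put $y_B(s)=\tilde T(B\mid\phi(s))$. The target law is
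$$T'_s=\sum_By_BU_B+\Big(1-\sum_By_B\Big)\mu_0,$$
which depends on $s$ only through $\phi(s)$.

**Unchanged executions.** At time 0, mark each $B$ independently with probability $\kappa_B=\min(1,y_B/x_B)$, taking $\kappa_B=1$ if $x_B=0$. Store the marks. Stop at $\tau$ if $\mathcal E$ holds and $S_\tau$ lies in a marked set.

These executions contribute the measure $A'_s=\sum_B\kappa_BA_s|_B$. Its mass is at least
$$\sum_B\min(x_B,y_B)-\frac\delta2\ \ge\ \Pr_s(\mathcal E)-\sum_B\big(A_s(B)-y_B\big)_+-\frac\delta2\ \ge\ 1-\epsilon-\delta.$$
The first inequality uses $x_B\ge A_s(B)$. The second uses $A_s\le T(\cdot\mid s)$ and the hypothesis on $\tilde T$.

**Prolonged executions.** The remainder is
$$T'_s-A'_s=\sum_B(y_B-\kappa_Bx_B)U_B+\sum_{B,i}\kappa_B\,\omega_i\,(\bar\mu_i-\mu_i)|_B+\Big(1-\sum_By_B\Big)\mu_0.$$
This is a nonnegative combination of finitely many regular laws that do not depend on $s$. Its mass is the probability of not stopping at $\tau$.

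At time 0, draw one of these laws in proportion to its coefficient, independently of the other coins, and store its index. (If the remainder is zero, store any index.) If the rule does not stop at $\tau$, it delivers the stored law starting from $S_\tau$.

The outcome law is exactly $T'_s$, and the memory is finite. The expected duration is bounded by (2) and Theorem 4.2. ∎

### A.6 Upper Bounds in Theorem 5.2

**Rounding.** Let $\omega(s)$ be a probability vector with $n+1$ entries, and let $\theta\in(0,1)$. Round its entries up to multiples of $\theta/(n+1)$ and normalize. The result $\hat\omega(s)$ takes finitely many values and satisfies
$$\hat\omega\ge\omega/(1+\theta)\ge(1-\theta)\,\omega.$$

**Parts (a) and (b).** Use (6) with $\eta=e^{-R^2}$, and put $\omega_0(s)=\Pr_s(\mathcal E^c)$. At time 0 the rule chooses between two branches.

- With probability $1-\theta$, it runs the option with the filter. It stops at $\tau$ on $\mathcal E$, and otherwise delivers $\mu_0$ from $S_\tau$.
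- With probability $\hat\omega_i(s)-(1-\theta)\omega_i(s)$, for $i=0,\dots,n$, it runs the option until $\tau$ and then delivers $\mu_i$. These probabilities sum to $\theta$.

The outcome law is $\sum_i\hat\omega_i(s)\mu_i$, so $\phi=\hat\omega$ is a finite dynamics-preserving abstraction. By Theorem 4.2, (6) and Cauchy–Schwarz,
$$\mathbb E_s[\tau'-\tau]\le C_{\mu_0}\mathbb E_s\big[\mathbf 1_{\mathcal E^c}(1+|S_\tau|)\big]+C\theta\max_iC_{\mu_i}\le Ce^{-cR^2}+C\theta\max_iC_{\mu_i}.$$

First choose $R$ so that the first term is at most $\delta/2$. For small $\delta$, $R^2=O(L)$ suffices. Then choose $\theta$ so that the second term is at most $\delta/2$.

The choice of $\theta$ affects the number of cells but not the memory. The memory consists of the filter's states, $O(n+1)$ states for waiting until $\tau$, and $4^{d+1}(n+1)$ states for delivery. This proves (a). For affine $f$, Lemma 4.1(b) bounds the total by $CR^{2d}\le C'L^d$.

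**Part (c).** Let $f(I)\subseteq\Lambda_r$. For $a\in\Lambda_r$ and $u\in\Lambda_R$, write
$$p(u-a)=b_1(a)\,b_2(u)\,e^x,\qquad x=\sum_{e=1}^d(a_e+r)(u_e+R)\in[0,4drR],$$
with $b_1,b_2>0$. Keep the terms of degree below $k=\lceil R^2\rceil$ in the series for $e^x$. The relative loss is at most $x^k/k!$, which is at most $e^{-R^2}$ for large $R$. By the multinomial theorem, what remains is a sum of at most $k^d$ products of a nonnegative function of $a$ and a nonnegative function of $u$.

Compose this with the law of $S_\tau$ given $S_1=u$, and restrict the outcome to $\Lambda_R$. We obtain
$$\sum_{i=1}^n\omega_i(s)\mu_i\le T(\cdot\mid s),\qquad n\le k^d,$$
with missing mass at most $Ce^{-cR^2}$. After discarding terms that vanish on all of $I$, the $\mu_i$ are regular.

Choose $R^2=O(L)$ so that the missing mass is at most $\delta/2$, and assign that mass to $\mu_0$. Round with $\theta=\delta/2$. Corollary 4.3 realizes the rounded kernel with at most $CL^d$ states. ∎

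### A.7 Lower Bounds in Theorem 5.2

We need a quantitative form of Theorem 3.2. It uses the following inequality of Brudnyi and Ganzburg (1973). If $V\subset\mathbb R^d$ is a convex body, $E\subseteq V$ has positive measure, and $Q$ is a real polynomial of degree at most $n$, then
$$\sup_V|Q|\le\big(4d\,|V|/|E|\big)^n\sup_E|Q|.$$

**Lemma A.2.** *For all sufficiently large $n$ and every signed measure $\nu$ on $I$ with $\|\nu\|_1=1$,*
$$\|\nu P^{t_0}\|_1\le C\big(n^n\|\nu T\|_1+e^{-cn}\big).$$

*Proof.* Take $w$ as in (3) and (4), and put $\Delta=\|\nu T\|_1=\int\beta|w|$. Let $Q$ be the Taylor polynomial of $w$ at 0 of degree below $n$. Apply Cauchy's estimate with radius $\sqrt n$ along each line through 0. By (3),
$$|w(y)-Q(y)|\le C\big(2|y|/\sqrt n\big)^n\qquad\text{for }|y|\le\sqrt n/2.\tag{7}$$

Fix a set $E_0$ of positive measure, inside a ball $\{|y|\le r_1\}$ with $r_1\ge1$, on which $\beta$ is bounded away from zero. By Markov's inequality, $|w|\le C\Delta$ on a subset of $E_0$ of at least half its measure. On that subset, (7) gives $|Q|\le C\big(\Delta+(2r_1/\sqrt n)^n\big)$.

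The Brudnyi–Ganzburg inequality extends this bound to $\{|y|\le r_1\}$ at the cost of a factor $C^n$. Chebyshev's bound on polynomial growth, applied along lines through 0, extends it to any radius $R\ge r_1$ at the cost of a factor $(2R/r_1)^n$. Hence
$$\sup_{|y|\le R}|Q|\le(C_1R)^n\big(\Delta+(2r_1/\sqrt n)^n\big).$$

Set $R=\theta\sqrt n$ for a sufficiently small constant $\theta>0$. Using (7) again,
$$\sup_{|y|\le R}|w|\le C\big(n^{n/2}\Delta+e^{-n}\big).$$
By (2), $\int_{|y|>R}|w|\le Ce^{-c\theta^2n}$. Therefore $\|w\|_1\le C(n^n\Delta+e^{-cn})$. Finally, (4) gives $\|\nu P^{t_0}\|_1\le2\|w\|_1$. ∎

**Proof of the lower bounds.** Suppose a rule with $m$ states has a finite dynamics-preserving abstraction, and its outcome law $T'$ is within $\delta$ of $T$ on $I$. Let $k$ be large, and suppose $m<(k+1)^d$.

In both (b) and (c), $f(I)$ contains a cube of side $2r$ for some fixed $r\in(0,1]$. The images of the finitely many cells that are not thick form a null set. We can therefore choose $a_*$ so that the grid
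$$a_\ell=a_*+r\ell/k,\qquad\ell\in\{0,\dots,k\}^d,$$
lies in that cube and avoids this null set. Pick $s_\ell\in I$ with $f(s_\ell)=a_\ell$. Every $s_\ell$ lies in a thick cell.

By Theorem 3.3, there is a measure $\nu=\sum_\ell\nu_\ell\delta_{s_\ell}$ with $\|\nu\|_1=1$ and $\nu T'=0$. Consequently
$$\|\nu T\|_1\le2\delta.\tag{8}$$

We next bound $\|\nu P^{t_0}\|_1$ from below. Started at $s_\ell$, the variable $S_1$ in case (c), or $f^{-1}(S_2)$ in case (b), equals $a_\ell$ plus a centered Gaussian vector whose law does not depend on $\ell$. Put $\Pi(\zeta)=\sum_\ell\nu_\ell\zeta^\ell$. Taking Fourier transforms gives
$$\big|\Pi(e^{irv_1/k},\dots,e^{irv_d/k})\big|\le C\|\nu P^{t_0}\|_1\qquad\text{for }v\in[0,1]^d.$$

Interpolate $\Pi$ at $v\in\{0,1/k,\dots,1\}^d$. In each coordinate the $k+1$ nodes lie on the unit circle at mutual distance at least $r/(2k^2)$. The absolute values of the coefficients of each univariate Lagrange polynomial thus sum to at most $(4k^2/r)^k$. It follows that
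$$1=\sum_\ell|\nu_\ell|\le C(k+1)^d(4k^2/r)^{kd}\,\|\nu P^{t_0}\|_1,$$
so $\|\nu P^{t_0}\|_1\ge e^{-Ck\log k}$.

Apply Lemma A.2 with $n=\lceil C'k\log k\rceil$ for a sufficiently large constant $C'$. This yields
$$\|\nu T\|_1\ge e^{-C''k\log^2k}.$$
For $k=\lfloor cL/\log^2L\rfloor$, with $c$ and $\delta$ small, this contradicts (8). Hence $m\ge(k+1)^d\ge(cL/\log^2L)^d$. ∎
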